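# Approaching the Infinite-Message Limit of Interactive Function Computation via Polar Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gulcu and Barg showed that polar codes attain the rate region of interactive function computation for any fixed number of rounds. When both terminals compute the AND of two independent Bernoulli sources, the minimum sum-rate is approached only as the number of rounds grows. We determine how fast it can be approached at blocklength $N$ by codes that, like theirs, reproduce the auxiliary random variables in total variation, one round at a time, with messages of fixed length. The smallest gap is $\Theta(\log^2N/\sqrt N)$. With the known staircase auxiliaries the gap is $\Omega((\log N/N)^{2/5})$ for every polarizing kernel. We construct new auxiliaries for which polar codes with large kernels have gap $O(N^{-1/\mu})$ for any fixed $\mu>2$. These results come with an exact integral test for how strongly the rate of a nearly optimal protocol for AND can be concentrated in few messages.

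## 1. Introduction

Two terminals can often compute a function of their data at a lower cost if they talk in several rounds. Orlitsky and Roche [15] found the optimal rates for one and two messages, and Ma and Ishwar [12] found them for any fixed number of messages. The rate region is described by a sequence of auxiliary random variables, one for each round. Gulcu and Barg [7] turned this description into a coding scheme, in which each round uses a polar code to give both terminals a block of the corresponding variable. Their analysis keeps the number of rounds fixed as the blocklength $N$ grows.

The example in [7] is the AND of two independent bits. Its minimum sum-rate $R_\infty$ was found in [12, 13], where it is approached by a "staircase" of many messages of vanishing rate. Braverman, Garg, Pankratov and Weinstein [4] showed that the information lost by computing AND in $t$ rounds is of order $1/t^2$. A code that comes close to $R_\infty$ must therefore use many rounds, and the scheme of [7] pays a finite-length penalty in each of them.

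For a single message this penalty is well studied. The gap is $O(N^{-1/\mu})$ with $\mu=4.714$ for Arıkan's transform [14], and large kernels bring the scaling exponent $\mu$ arbitrarily close to $2$ [5, 8, 18]. Channels of low capacity are treated in [6]. The second-order cost of simulating one fixed interactive protocol was found in [17]. To our knowledge, these works leave open how the penalties accumulate when the protocol changes with $N$.

In this paper we answer this question for AND with independent sources. We consider all codes that reproduce the auxiliary variables in total variation, one round at a time, with messages of fixed length. This class contains the scheme of [7] with any kernel. For the staircase, $t$ messages of rate about $1/t$ each fluctuate by about $\sqrt{N/t}$ bits. Balancing their total against $1/t^2$ suggests a gap of order $N^{-2/5}$, and we prove that no code in the class does better with a staircase. Thus better kernels alone cannot bring the scaling exponent below $5/2$.

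The loss can be removed by changing the auxiliary variables. We split each step of a protocol into fair bits of increasing information content, and we postpone the informative bits so that they can be sent together. The resulting protocol has a few large messages and many very small ones. With it, polar codes approach $R_\infty$ with any exponent larger than their uniform point-to-point scaling exponent. The construction, given in Sect. 4, applies to arbitrary sources and functions, provided that each step of the original protocol has an outcome that rules out a source symbol.

In Sect. 5 we show that this construction is optimal for AND. The difference between the two posterior probabilities has to pass through every scale of distances. A scale can be served by few messages only if many coordinates wait at that scale, and a coordinate cannot wait at two scales at once. This gives an integral test for the Ma–Ishwar rate region itself, valid for all codes. It also gives the lower bound $\log^2N/\sqrt N$ for the class described above, with no restriction on the number of rounds.

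## 2. Problem statement

### 2.1. Protocols and codes

Terminals A and B observe blocks $\bar X$ and $\bar Y$ formed of $N$ independent copies of a pair $(X,Y)$ on finite alphabets $\mathcal X,\mathcal Y$. They wish to compute $f_A(X,Y)$ and $f_B(X,Y)$, respectively, in every coordinate. We write $\log$ for $\log_2$, $h$ for the binary entropy, and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that never depend on $N$ or on the protocol, and $N$ is always assumed sufficiently large.

**Definition 1.** A *protocol* is a sequence $U^{1:t}$ of finite random variables, with a speaker assigned to each round, such that $H(f_A|X,U^{1:t})=H(f_B|Y,U^{1:t})=0$ and the following holds. If A speaks in round $j$, then $U^j\to(X,U^{1:j-1})\to Y$ is a Markov chain, and the rate of the round is $R_j=I(X;U^j|Y,U^{1:j-1})$. If B speaks, $X$ and $Y$ are exchanged.

The speakers can be made to alternate by inserting constant variables. The *sum-rate* is $\sum_jR_j=I(X;U^{1:t}|Y)+I(Y;U^{1:t}|X)$, and $R_\infty$ is its infimum over all protocols.

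**Theorem 1** ([12]). *A vector of message rates is achievable with vanishing block error probability if and only if it dominates the rate vector of a protocol.*

**Definition 2.** A *round-by-round code* for a protocol $U^{1:t}$ has fixed message lengths $\ell_1,\dots,\ell_t$. In round $j$ the speaker sends $\ell_j$ bits and produces its copy of the block $\bar U^j$, both in an arbitrary way. The listener computes its copy from these bits, its source block, its own earlier copies, and randomness drawn afresh for this round. The speaker may see this randomness.

The *error* of the code is the total variation distance between the law of $(\bar X,\bar Y,\text{A's copies},\text{B's copies})$ and the i.i.d. law of $(\bar X,\bar Y,\bar U^{1:t},\bar U^{1:t})$. Its *gap* is $\gamma=\frac1N\sum_j\ell_j-R_\infty$.

A code with error $\delta$ computes both functions with block error probability at most $\delta$. The scheme of [7] is a round-by-round code, and Lemma 7 of [7] is a bound on its error.

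### 2.2. Main results

In the *AND problem*, $X\sim\mathrm{Ber}(p)$ and $Y\sim\mathrm{Ber}(q)$ are independent, $0<p,q<1$, and $f_A=f_B=x\wedge y$. A *staircase* is a binary protocol in which the speaker may say $0$ only if its source bit is $0$, until the first $0$ is said. All later variables are then $0$. The auxiliary variables of [7, Sect. 4.6] form a staircase for every choice of the curve and the partition.

**Theorem 2.** *Consider the AND problem and fix $\delta\in(0,1)$.*

*(a) Every round-by-round code with error at most $\delta$, for any protocol with any number of rounds, has $\gamma\ge c\log^2N/\sqrt N$.*

*(b) If its protocol is a staircase, then $\gamma\ge c(\log N/N)^{2/5}$.*

*(c) There are a binary protocol and invertible binary matrices for which the scheme of Sect. 3.1 has error at most $1/N$ and $\gamma\le C\log^2N/\sqrt N$.*

The matrices in (c) are unstructured. The next theorem concerns transforms with fast successive cancellation. Call a binary protocol *eliminating* if, whenever the next bit is not determined by the history, one of its two values rules out a symbol of $\mathcal X$ or $\mathcal Y$ that was still possible. Staircases are eliminating. Let $\mu_0<4.714$ be the uniform scaling exponent of Arıkan's transform recalled in Sect. 3.2.

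**Theorem 3.** *Let $N$ be a power of two. Suppose that we are given, for arbitrary finite sources and functions, an eliminating protocol with $t_0\le\sqrt N$ rounds and sum-rate $R$. Then there is a binary protocol with $O(t_0\log^2N)$ rounds for which the scheme of Sect. 3.1 has error at most $1/N$ and sends at most $N(R+CN^{-1/\mu})$ bits, in each of the following cases:*

*(a) $\mu>\mu_0$, and every round uses Arıkan's transform;*

*(b) $\mu>2$, the sources are independent, and the rounds use suitable recursive transforms whose kernel sizes are bounded in terms of $\mu$.*

*The constant depends only on $\mu$ and the alphabet sizes. For the AND problem, both cases give codes with $\gamma=O(N^{-1/\mu})$.*

For a vector of message rates, let $T(m)$ be the total rate outside its $m$ largest entries.

**Theorem 4.** *Consider the AND problem and let $b_0,b_1,\dots$ be positive numbers. The following are equivalent.*

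*(i) There is a constant $K$ such that, for every $\epsilon>0$, some achievable rate vector has sum at most $R_\infty+\epsilon$ and satisfies $T(2^k)\le Kb_k$ for all $k\ge0$.*

*(ii) $\sum_k 2^{-k}/b_k<\infty$.*

For instance, $R_\infty$ can be approached with $T(m)=O(\log^{1.01}m/m)$ uniformly in $m\ge 2$, but not with $T(m)=O(\log m/m)$.

## 3. Preliminaries on polar coding

For a bit $U$ with side information $S$, let $Z(U|S)=2E\sqrt{P(0|S)P(1|S)}$. We use the standard inequalities $Z^2\le H(U|S)\le Z$. Given $N$ independent copies of $(U,S)$ and an invertible binary matrix $G$, put $V=\bar UG$ and $Z_i=Z(V_i|V_{1:i-1},\bar S)$. Set $\theta=N^{-6}$, and call index $i$ *unpolarized* if $\theta<Z_i<1-\theta$.

### 3.1. The coding scheme

We use the scheme of [7] with threshold $\theta$ and a matrix $G_j$ in round $j$. The *view* of a terminal is its source symbol together with $U^{1:j-1}$. Let $Z_i^{\rm sp}$ and $Z_i^{\rm li}$ be the parameters of $U^j$ when $S$ is the view of the speaker and of the listener, respectively. The bits $V_i$ are generated in order.

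- If $Z_i^{\rm sp}\ge1-\theta$, both terminals take a fresh shared uniform bit.
- Otherwise the speaker samples $V_i$ from its conditional law. If $Z_i^{\rm li}\le\theta$, the listener samples from its own conditional law. In the remaining case the bit is transmitted.

Each terminal then applies $G_j^{-1}$. The scheme in [7] treats separately those untransmitted bits that are nearly determined even without side information. We do not need this distinction.

**Lemma 5.** *The error of this scheme is at most $tN\sqrt\theta$. Moreover, $\ell_j\le NR_j+3N\theta+n_j$, where $n_j$ is the number of unpolarized indices for the speaker's view plus the number for the listener's view.*

*Proof.* By the Markov conditions, the ideal process can be generated bit by bit from the speaker's conditional laws. Couple it with the scheme until the first discrepancy. Let $\pi$ be the speaker's conditional probability of a one. At a shared bit, a discrepancy has probability at most $E|\pi-\frac12|\le\sqrt{\theta/2}$, because $(2\pi-1)^2\le2(1-2\sqrt{\pi(1-\pi)})$. At a bit sampled by the listener, it has probability at most $Z_i^{\rm li}/2\le\theta/2$. The union bound gives the first claim.

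The differences $H_i^{\rm li}-H_i^{\rm sp}$ of the conditional entropies of $V_i$ are nonnegative and sum to $NR_j$. A transmitted index that is polarized for both views contributes at least $1-3\theta$ to this sum. This gives the second claim. ∎

### 3.2. Polarization of nearly uniform bits

We need estimates that improve when $\lambda=1-H(U|S)$ is small. The first is a form of the usual random hashing bound.

**Lemma 6.** *Fix $a\ge1$. For every pair $(U,S)$ and every $n\ge2$, some invertible $n\times n$ matrix has at most $C(\sqrt{n\lambda\log n}+\log n)$ indices with $n^{-a}<Z_i<1-n^{-a}$. The constant depends only on $a$.*

One step of Arıkan's transform replaces a parameter $z$ by $z^2$ and by a number in $[z\sqrt{2-z^2},2z-z^2]$; see [1, 14]. This also holds for nonuniform $U$, by symmetrization [2, 11]. Mondelli, Hassani and Urbanke [14, Theorem 2, Lemma 6 and the proof of Theorem 1] deduced that the following holds for some $\mu_0\in[2,4.714)$. For every $\alpha>0$, uniformly over all pairs $(U,S)$,

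$$\#\{i:\alpha\le Z_i\le1-\alpha\}\le C_\alpha N^{1-1/\mu_0}.\tag{1}$$

Any other exponent $\mu_0\ge2$ for which (1) holds can be used below.

**Lemma 7.** *Fix $\epsilon>0$ and let $N$ be a power of two. For every pair $(U,S)$, Arıkan's transform has at most*

$$CN^\epsilon\big(1+N^{1-1/\mu_0}\sqrt\lambda\big)$$

*unpolarized indices. The same bound holds with $2$ in place of $\mu_0$ for a recursive transform that depends on $(U,S)$ and whose kernel sizes are bounded in terms of $\epsilon$.*

The proofs are given in Appendix A. They use the potential method of [9, 14] and the channel-dependent choice of kernels of [8, 18]. With bounded kernel sizes, successive cancellation takes $O(N\log N)$ operations per round.

## 4. Rescheduling a protocol

### 4.1. The length of an eliminating protocol

For a binary protocol, let $\sigma_j$ be the conditional standard deviation of $P(U^j=1|X,Y,U^{1:j-1})$ given $U^{1:j-1}$. The following estimate is the only property of eliminating protocols that we use.

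**Lemma 8.** *For an eliminating protocol and every $k\ge0$,*

$$E\Big[\sum_{j>k}\sigma_j\,\Big|\,U^{1:k}\Big]\le L:=2(|\mathcal X|+|\mathcal Y|)\sqrt{|\mathcal X||\mathcal Y|}.$$

*Proof.* At each history where the next bit is not determined, designate one value that rules out a symbol as an *exit*. A path through the protocol consists of at most $|\mathcal X|+|\mathcal Y|$ stretches separated by exits.

Condition on the start of a stretch. Let $m_j(x,y)$ be the probability that the sources equal $(x,y)$ and no exit has occurred through round $j$, and let $m_j=\sum_{x,y}m_j(x,y)$. Given $(x,y)$, the exit probability in round $j$ is $1-m_j(x,y)/m_{j-1}(x,y)$. Bounding its variance by its second moment, we obtain

$$m_{j-1}\sigma_j\le\sum_{x,y}\frac{m_{j-1}(x,y)-m_j(x,y)}{\sqrt{m_{j-1}(x,y)}}\le2\sum_{x,y}\Big(\sqrt{m_{j-1}(x,y)}-\sqrt{m_j(x,y)}\Big).$$

The sum over $j$ telescopes to at most $2\sqrt{|\mathcal X||\mathcal Y|}$. ∎

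### 4.2. The new auxiliary variables

For a binary protocol, put $\lambda_j=1-H(U^j|X,Y,U^{1:j-1})$. This number bounds $R_j$. It also bounds the parameter $\lambda$ of Sect. 3.2 for both views.

**Proposition 9.** *Consider an eliminating protocol with $t_0$ rounds and sum-rate $R$. Let $n=\lceil\log t_0\rceil$, $L'=12L+2$ and $0<\epsilon<1$, and let $\omega_0,\dots,\omega_n$ be positive numbers with sum at most $1$. There is a binary protocol of sum-rate at most $R+C\epsilon$ with the following structure.*

*Its last $\lceil\log|\mathcal X|\rceil+\lceil\log|\mathcal Y|\rceil$ variables are functions of the speaker's view. Every other variable is uniform given the history. These other rounds form groups $\mathcal J_{r,s}$, where $0\le r\le n$ and $0\le s<\log(1/\epsilon)$, such that*

$$|\mathcal J_{r,s}|\le\frac{4L'2^r}{\omega_r},\qquad\sum_{j\in\mathcal J_{r,s}}\lambda_j\le L'2^{-r-s}.\tag{2}$$

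*Proof.* We first replace each bit by a sequence of fair digits, using the interval algorithm of [10]. (A related splitting of a bit into weakly informative bits appears in [3].)

Fix a history at which, say, A speaks. Let $a_x$ be the probability of a one given $X=x$, let $\pi=Ea_X$, and let $\sigma^2=E(a_X-\pi)^2$. Terminal A draws her bit. She then draws $W$ uniformly from $[0,\pi)$ if the bit is $1$, and from $[\pi,1)$ otherwise. She announces the binary digits of $W$ until the dyadic interval that they determine lies on one side of $\pi$.

Since $W$ is uniform on $[0,1)$, each digit is uniform given the preceding ones. Given the original bit, the digits are independent of the sources, so the original protocol can continue unchanged. We obtain a tree whose nodes correspond to digits.

A digit is needed at the dyadic interval $I$ only if $\pi$ is interior to $I$, and this node is reached with probability $|I|$. Let $\iota$ be the conditional mutual information between this digit and the sources, and let $I^0,I^1$ be the halves of $I$. The inequality $1-h(\frac{1+u}2)\le u^2$ gives

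$$|I|\,\iota\le E\,\frac{(P(I^0|X)-P(I^1|X))^2}{P(I|X)}.$$

Given $X=x$, the law of $W$ is at total variation distance $b=|a_x-\pi|$ from the uniform law. If $b\le|I|/2$, the fraction above is at most $4b^2/(|I|/2)$. Otherwise it is at most $2b\le4b^2/|I|$. Hence

$$\iota\le8\sigma^2/|I|^2.\tag{3}$$

Assign a node to *class* $r<n$ if $4^{-r-1}<\iota\le4^{-r}$, and to class $n$ if $\iota\le4^{-n}$. By (3), a node of class $r<n$ has $|I|<6\cdot2^r\sigma$. One original bit therefore produces at most $12\cdot2^r\sigma$ such nodes in expectation. From any node, the expected number of digits remaining for the current original bit is at most $2$. Using Lemma 8 for $r<n$, and $t_0\le2^n$ for $r=n$, we conclude that

$$\text{from any node, the expected number of class-}r\text{ nodes still to be visited is at most }L'2^r.\tag{4}$$

We now schedule the digits. Before each round, the current node is a random variable whose law is determined by the earlier scheduling decisions. Let $m$ be the probability that it is not a leaf. If $m>\epsilon$, choose a class $r$ and a speaker such that the current node has this class and this speaker with probability at least $m\omega_r/2$. Such a choice exists because $\sum\omega_r\le1$.

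The variable of this round is the next digit if the current node has the chosen class and speaker. Otherwise it is an independent uniform bit, and the current node does not change. The Markov condition holds in both cases. Place the round in $\mathcal J_{r,s}$, where $2^{-s-1}<m\le2^{-s}$.

By (4), the expected number of digits sent in all the rounds of $\mathcal J_{r,s}$ is at most $L'2^{r-s}$. Each of these rounds sends a digit with probability at least $2^{-s-2}\omega_r$, and each digit carries at most $4^{-r}$ bits of information. This proves (2). It also shows that $m\le\epsilon$ after finitely many rounds.

At that point, if the current node is not a leaf, the terminals announce $X$ and $Y$ bit by bit. If it is a leaf, they announce zeros. The functions can then be computed in either case. The last rounds have total rate at most $C\epsilon$. The earlier variables can be generated from the original transcript and independent randomness, so their sum-rate is at most $R$ by data processing. ∎

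Taking $\omega_r=1/(n+1)$ and applying the Cauchy–Schwarz inequality in each group, we obtain a protocol with

$$t=O\big(t_0(n+1)\lceil\log(1/\epsilon)\rceil\big),\qquad\sum_j\sqrt{\lambda_j}\le C(n+1)^{3/2}.\tag{5}$$

### 4.3. The AND function

In the AND problem, $X$ and $Y$ remain independent given any history. Let $p_j$ and $q_j$ be their posterior probabilities of being $1$ after round $j$. Both sequences are martingales, and only the speaker's posterior changes in a round. At the end, either $p_tq_t=0$ or $p_t=q_t=1$.

Following [13], define a continuous symmetric function on $[0,1]^2$ by

$$\rho(x,y)=h(x)-y\big[h(x)+\log x+(1-x)\log e\big]\qquad(y\le x).$$

It is shown in [13] that $R_\infty=h(p)+h(q)-\rho(p,q)$. Direct differentiation shows that $\rho(\cdot,y)$ is continuously differentiable on $(0,1)$, with

$$\frac{\partial^2\rho}{\partial x^2}=-\frac{(x-y)_+\log e}{x^2(1-x)}\le-6(x-y)_+.\tag{6}$$

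At every final state, $\rho(p_t,q_t)=h(p_t)+h(q_t)$. Therefore

$$g:=\sum_jR_j-R_\infty=\sum_jE\big[\rho(p_{j-1},q_{j-1})-\rho(p_j,q_j)\big].\tag{7}$$

Assume from now on that $p\le q$, which is no loss of generality. Fix $M\geq 2$, and put $\Delta=(1-q)/M$ and $u_k=q+k\Delta$. Consider the staircase in which, for $k=1,\dots,M$, first A and then B says $0$ with the probability that makes its posterior equal $u_k$ after a $1$. By (6), the rounds of B contribute nothing to (7). The $k$th round of A contributes at most

$$C\int_{u_{k-1}}^{u_k}\frac{(u_k-x)(x-u_{k-1})}{1-x}\,dx\le\frac{C\Delta^3}{1-u_{k-1}}.$$

This staircase thus has $2M$ rounds and

$$g=O(M^{-2}\log M).\tag{8}$$

### 4.4. Proofs of the achievability results

*Proof of Theorems 3 and 2(c).* Use the protocol in (5) with $\epsilon=1/N$. It has $t=O(t_0\log^2N)$ rounds, so by Lemma 5 the error is at most $1/N$.

For Arıkan's transform, apply Lemma 7 to both views in each round, with a small $\epsilon'$ in place of $\epsilon$. By (5),

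$$\sum_jn_j\le CN^{\epsilon'}\big(t+N^{1-1/\mu_0}\log^{3/2}N\big)=O(N^{1-1/\mu}).$$

Together with Lemma 5, this proves Theorem 3(a).

If the sources are independent, one of the two views has no unpolarized indices under any transform. Indeed, in a uniform round the new variable is independent of the listener's view, and in a last round it is a function of the speaker's view. We may therefore choose $G_j$ for the other view alone. The second part of Lemma 7 then gives Theorem 3(b). For AND, start from the staircase (8) with $M=\lceil N^{1/4}\rceil$, for which $g=O(\log N/\sqrt N)$.

Finally, for the same staircase, choose $G_j$ by Lemma 6 with $n=N$ and $a=6$. Then

$$\sum_jn_j\le C\sqrt{N\log N}\sum_j\sqrt{\lambda_j}+Ct\log N=O(\sqrt N\log^2N).$$

This proves Theorem 2(c). ∎

*Proof of (ii)$\Rightarrow$(i) in Theorem 4.* Put $A=\sum_k2^{-k}/b_k$. Multiplying all $b_k$ by a constant, we can make $A$ as small as we wish. Let $r_k=\lceil\log(1/b_k)\rceil$ and

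$$\omega_r=\frac1{6A}\sum_k\frac{2^{-k-|r-r_k|/2}}{b_k}.$$

Then $\sum_r\omega_r\le1$. Apply Proposition 9 to the staircase (8), with $M$ large and $\epsilon$ small.

Fix $k\ge2$. By (2), the groups with $r+s/2\le r_k$ contain at most

$$CA\,2^kb_k2^{r_k}\sum_{i\ge0}(2i+1)2^{-i/2}\le C'A\,2^k$$

rounds. For small $A$ this is at most $2^k-2$, which leaves room for the two last rounds. The other groups have total rate at most

$$L'\sum_{s\geq 0}2^{-s}\sum_{r>r_k-s/2}2^{-r}\le7L'b_k.$$

Thus $T(2^k)\le7L'b_k$. The cases $k=0,1$ are covered by enlarging $K$, since the sum-rate is bounded. ∎

## 5. Lower bounds for the AND function

### 5.1. The difference of the posteriors

Fix an arbitrary protocol for AND, with $g$ as in (7), and put $\eta=p(1-q)/2$. Stop the process $(p_j,q_j)$ when it first leaves the square $[\eta,1-\eta]^2$, which happens by round $t$. Let $D_j$ be the stopped martingale $p_j-q_j$, and define

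$$s_j^2=E[(D_j-D_{j-1})^2|U^{1:j-1}],\qquad\varphi_j=E[(D_j)_+|U^{1:j-1}]-(D_{j-1})_+\ge0.$$

Call a step *large* if $s_j^2>\eta/4$. Put

$$a_j=E\varphi_j,\qquad w_j=E\big[s_j^2\,\mathbb 1(s_j^2\le\eta/4)\big].$$

We have $\sum_jEs_j^2\le1$, and $w_j\le R_j$ by Pinsker's inequality. The cubic estimate in the next lemma is a version of the one behind the round lower bound of [4].

**Lemma 10.** *We have $\eta\le\sum_ja_j\le1$ and $\sum_ja_j^3\le E\sum_j\varphi_j^3\le g$. The expected sum of $\varphi_j$ over the large steps is at most $Cg^{1/3}$.*

*Proof.* Since $D_0\le0$, we have $\sum_ja_j=E(D_t)_+$. The product $p_j(1-q_j)$ is a martingale with mean $2\eta$. Outside the square,

$$x(1-y)-(x-y)_+=\min(x,y)\,(1-\max(x,y))\le\eta.$$

This proves the first claim.

By (6), $\rho(x,y)+(x-y)_+^3$ is concave in $x$. In a round of A that occurs before stopping, the conditional decrease of $\rho$ is therefore at least

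$$E[(D_j)_+^3|U^{1:j-1}]-(D_{j-1})_+^3\ge((D_{j-1})_++\varphi_j)^3-(D_{j-1})_+^3\ge\varphi_j^3.$$

For a round of B, replace $D$ by $-D$, which does not change $\varphi_j$. All terms of (7) are conditionally nonnegative, so the second claim follows. The expected number of large steps is at most $4/\eta$, and Hölder's inequality gives the last claim. ∎

Let $T_w(m)$ be the sum of the $w_j$ outside the $m$ largest.

**Proposition 11.** *There are constants $c_0,C$ such that every protocol for AND satisfies*

$$\sum_{m=2^k\le c_0/\sqrt g}\frac1{m\,T_w(m)}\le C.\tag{9}$$

*For a staircase, $T_w(m)\ge\eta^2/4$ whenever $1\le m\le c_0/\sqrt g$.*

*Proof.* For $d>0$, let $\phi_d(x)$ equal $0$ for $x\le0$, $x^2/(2d)$ for $0\le x\le d$, and $x-d/2$ for $x\ge d$. Put

$$F_j=E\phi_d(D_j)-E\phi_d(D_{j-1})\ge0.$$

A step that is not large contributes at most $s_j^2/(2d)$ to $F_j$, because $\phi_d''\le1/d$. A large step contributes at most $\varphi_j+d/2$, because $0\le x_+-\phi_d(x)\le d/2$. By Lemma 10,

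$$F_j\le\frac{w_j}{2d}+e_j,\qquad e_j\geq 0,\qquad\sum_je_j\le C(d+g^{1/3}).\tag{10}$$

The function $\psi_d(x)=(x_+-\phi_d(x))/d$ takes values in $[0,1/2]$ and is nonincreasing in $d$. Define

$$H_d(j)=E[\psi_d(D_j)-\psi_{2d}(D_j)]\ge0,\qquad K_d=\sum_ja_jH_d(j).$$

Informally, $H_d(j)$ measures the fraction of coordinates waiting at scale $d$. Summing over the powers of two $d$, we obtain $\sum_dH_d(j)\le1/2$ by telescoping. Hence

$$\sum_dK_d\le1/2.\tag{11}$$

Since $E\phi_{2d}(D_j)$ is nondecreasing in $j$, we also have

$$H_d(j)-H_d(j-1)\ge\frac1d\Big(\frac{a_j}2-F_j\Big).\tag{12}$$

Let $1\le m\le c_0/\sqrt g$, and remove the $m$ rounds with the largest $w_j$. By Lemma 10 and Hölder's inequality, their $a_j$ sum to at most $m^{2/3}g^{1/3}\le c_0^{2/3}$. For small $c_0$, the remaining $a_j$ sum to at least $\eta/2$. Note also that $g\le c_0^2$.

Suppose that $32T_w(m)/\eta\le d\le d_0$. If $c_0$ and $d_0$ are small constants, (10) shows that the remaining $F_j$ sum to at most $\eta/32$.

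The remaining rounds form at most $m+1$ runs of consecutive indices. Write $a_I$ and $F_I$ for the sums over a run $I$, and call the run *good* if $F_I\le a_I/8$. The other runs have total $a_I$ at most $\eta/4$, so the good runs have total $a_I$ at least $\eta/4$. In a good run, (12) and $H_d\ge0$ give

$$\sum_{j\in I}a_jH_d(j)\ge\frac1d\sum_{j\in I}a_j\Big(\frac12\sum_{i\in I,\,i\le j}a_i-\frac{a_I}8\Big)\ge\frac{a_I^2}{8d}.$$

By the Cauchy–Schwarz inequality,

$$K_d\ge\frac{\eta^2}{256\,dm}.\tag{13}$$

In particular $T_w(m)>0$, since otherwise (13) would contradict (11) for small $d$.

For each $m$ in (9), let $d(m)$ be the least power of two that is at least $32T_w(m)/\eta$. The corresponding term of (9) is at most $C/(m\,d(m))$. The terms with $d(m)>d_0$ have a bounded sum. For each $d\le d_0$, the terms with $d(m)=d$ sum to at most $CK_d$, by (13) for the smallest such $m$ and a geometric series. Now (11) proves (9).

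In a step of a staircase taken before stopping, the speaker's posterior $x\ge\eta$ drops to zero with some probability $\pi$ and otherwise increases. Then $\varphi_j\le\pi x$ and $s_j^2\ge\pi x^2$, so $\varphi_j\le s_j^2/\eta$. Summing over the rounds that were not removed gives $\eta/2\le T_w(m)/\eta+Cg^{1/3}$. The last claim follows for small $c_0$. ∎

*Proof of (i)$\Rightarrow$(ii) in Theorem 4.* By Theorem 1, the given rate vector dominates that of a protocol with $g\le\epsilon$. Since $w_j\le R_j$, we have $T_w(2^k)\le Kb_k$. Thus (9) bounds the sum of $2^{-k}/b_k$ over $2^k\le c_0/\sqrt\epsilon$ by $CK$. Let $\epsilon\to0$. ∎

### 5.2. The cost of rounds of fixed length

In the rest of this section and in Appendix B, information and message lengths are measured in nats. Fix a round-by-round code with error at most $\delta$. Probabilities refer to the ideal i.i.d. law $P$, and $\mathcal G_j$ is generated by $\bar X,\bar Y,\bar U^{1:j}$. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly over protocols and codes.

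Call a round *heavy* if $w_j\ge N^{-0.9}$, and *light* otherwise. List the $w_j$ of the heavy rounds as $\tilde w_1\ge\tilde w_2\ge\cdots$, followed by zeros. Put $m_0=\lceil N^{0.04}\rceil$ and $\Sigma=\sum_{k>m_0}\sqrt{\tilde w_k}$.

**Proposition 12.** $\ \gamma\ge g+c\,\Sigma\sqrt{\ln N/N}-CN^{-1/2}$.

*Proof.* We begin with a counting inequality. Let $Q_j(\bar u^j)$ be the conditional probability, in the actual code, that both copies in round $j$ equal $\bar u^j$. The conditioning is on the sources and on both terminals having produced $\bar u^{1:j-1}$. Set $Q_j=0$ if this condition has probability zero.

Let $r_j$ be the law of the listener's output when the message is replaced by a uniformly random one. It depends only on the listener's source block and on $\bar u^{1:j-1}$. Since the randomness of the round is fresh, $Q_j\le e^{\ell_j}r_j$. Define

$$\imath_j=\ln\frac{P(\bar U^j|\mathcal G_{j-1})}{P(\bar U^j|\bar U^{1:j-1})},\qquad\zeta_j=\ln\frac{Q_j(\bar U^j)}{P(\bar U^j|\mathcal G_{j-1})},\qquad\kappa_j=\ln\frac{r_j(\bar U^j)}{P(\bar U^j|\bar U^{1:j-1})}.$$

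Then

$$\imath_j+\zeta_j\le\ell_j+\kappa_j.\tag{14}$$

The bound on the error says that $E\min(1,e^{\sum_j\zeta_j})\ge1-\delta$. Hence the event

$$\mathcal E=\Big\{\sum_j\zeta_j\ge\ln\tfrac{1-\delta}2\Big\}$$

has probability at least $(1-\delta)/2$.

We have $E[e^{\zeta_j}|\mathcal G_{j-1}]\le1$. In a round of A, we also have $E[e^{\kappa_j}|\bar Y,\bar U^{1:j-1}]\le1$, because $\bar U^j$ is independent of $\bar Y$ given $\bar U^{1:j-1}$. The rounds of B are symmetric. Fix a set $J$ of rounds. By Markov's inequality, except with probability $3N^{-2}$, we have $\sum_{j\notin J}\zeta_j\le2\ln N$ and $\sum_{j\in J}\kappa_j\le4\ln N$. On $\mathcal E$, (14) then gives

$$\sum_{j\in J}(\ell_j-\imath_j)\ge-7\ln N.\tag{15}$$

There are at most $N^{0.9}$ heavy rounds. Outside an event of probability $o(1)$, therefore, $\mathcal E$ implies (15) for the set of all light rounds and for each heavy round separately.

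The total $\sum_j\imath_j$ is a sum of $N$ independent copies of $\ln[P(X,Y|U^{1:t})/P(X,Y)]$. This variable has mean $R_\infty+g$. Its variance is bounded, since $P(X,Y|U^{1:t})\le1$ and $E[1/P(X,Y|U^{1:t})]\le4$. By Chebyshev's inequality, with probability at least $1-(1-\delta)/4$,

$$\sum_j\imath_j\ge N(R_\infty+g)-C\sqrt N.\tag{16}$$

If $\Sigma=0$, the claim follows from (16) and from (15) applied to the set of all rounds. Assume that $\Sigma>0$.

*Fluctuations in one round.* Suppose that A speaks in round $j$; the other case is symmetric. Given $\mathcal G_{j-1}$, the variable $\imath_j$ is a sum of $N$ independent terms. Each has the form

$$\xi=\ln\frac{P(X|U^{1:j})}{P(X|U^{1:j-1})}.$$

Let $\bar\imath_j$ and $v_j$ be the conditional mean and variance of $\imath_j$.

The logarithm expands distances on $(0,1]$, so the conditional variance of $\xi$ is at least that of $p_j$. Before stopping, the conditional covariance of $p_j$ and $X$ given $U^{1:j-1}$ equals $s_j^2$. Regression on the binary variable $X$ gives

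$$E\big[\operatorname{Var}(p_j|X,Y,U^{1:j-1})\,\big|\,U^{1:j-1}\big]=s_j^2-\frac{s_j^4}{p_{j-1}(1-p_{j-1})}.$$

This is at least $s_j^2/2$ if the step is not large.

For coordinate $i$, let $\nu_{ij}$ be this conditional variance of $p_j$, replaced by zero after stopping and at large steps. Multiply it by a deterministic factor at most $1$ so that $E\nu_{ij}=w_j/2$. The variables $\nu_{ij}\in[0,1]$ are i.i.d. in $i$, and

$$v_j\ge v_j':=\sum_i\nu_{ij}.\tag{17}$$

By the Chernoff bound, w.h.p. $v_j\ge Nw_j/4$ for all heavy rounds.

The sequence $1/P(X|U^{1:j})$ is a supermartingale with initial mean $2$, and likewise for $Y$. By the maximal inequality, w.h.p. all posteriors of the true source symbols stay above $N^{-2}$, in all coordinates and all rounds. Call a heavy round $j$ *regular* if $v_j\ge Nw_j/4$ and this bound on the posteriors holds at time $j-1$.

In a regular round, $\xi\le2\ln N$, the conditional mean of $\xi$ is nonnegative, and $P(\xi<-u|\mathcal G_{j-1})\le e^{-u}$. The centered third absolute moments of the $N$ terms therefore sum to at most $4v_j\ln N+1$. By the Berry–Esseen theorem, the conditional distribution function of $(\imath_j-\bar\imath_j)/\sqrt{v_j}$ is within $CN^{-0.05}\ln N$ of the standard normal one.

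*Most heavy rounds need slack.* Put $x=\sqrt{0.02\ln N}$. Call a regular round *tight* if $\ell_j+7\ln N<\bar\imath_j+x\sqrt{v_j}$. This event is $\mathcal G_{j-1}$-measurable. A tight round violates (15) for $J=\{j\}$ with conditional probability at least $N^{-0.02}$. The probability of having $N^{0.03}$ or more tight rounds and no violation is thus at most $(1-N^{-0.02})^{N^{0.03}}=o(1)$.

Give each heavy round the weight $u_j=\min(w_j,\tilde w_{m_0})^{1/2}$, and let $\Sigma'\ge\Sigma$ be the total weight. At least $m_0$ rounds have the maximum weight, so fewer than $N^{0.03}$ rounds carry only an $o(1)$ fraction of $\Sigma'$.

By Chebyshev's inequality, $\imath_j>\bar\imath_j+\frac x2\sqrt{v_j}$ has probability at most $4/x^2$. By Markov's inequality, w.h.p. the rounds in which this happens carry at most a quarter of $\Sigma'$. Every other regular round that is not tight satisfies

$$\ell_j-\imath_j\ge\frac x4\sqrt N\,u_j-7\ln N.$$

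Note also that $\sqrt N\,u_j\ge N^{0.05}$, which is much larger than $\ln N$. Using (15) for the remaining rounds, we find that on $\mathcal E$, outside an event of probability $o(1)$,

$$\sum_j(\ell_j-\imath_j)\ge\frac x9\sqrt N\,\Sigma'-7\ln N.$$

This inequality and (16) hold simultaneously with positive probability. Adding them proves the proposition. ∎

It remains to exclude protocols that do much of their work in light rounds.

**Lemma 13.** *If the $w_j$ of the light rounds sum to more than $N^{-0.1}$, then $\gamma\ge cN^{-0.3}$.*

The proof is given in Appendix B.

### 5.3. Proof of Theorem 2(a) and (b)

We may assume that $\gamma\le N^{-0.35}$, since otherwise both claims hold. By Lemma 13, the light rounds have total $w_j$ at most $N^{-0.1}$. By Proposition 12, $g\le2N^{-0.35}$, so $c_0/\sqrt g\ge N^{0.1}$.

Let $\mathcal M$ be the set of powers of two in $[2m_0,N^{0.09}]$. Then $|\mathcal M|\ge c\ln N$. For $m\in\mathcal M$, (9) gives $T_w(m)\ge c/m\ge2N^{-0.1}$. Hence, with $m'$ ranging over powers of two,

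$$\tfrac12T_w(m)\le\sum_{k>m}\tilde w_k\le\sum_{m'\ge m}m'\tilde w_{m'}.$$

Taking square roots and summing over $m$, we obtain

$$\sum_{m\in\mathcal M}\sqrt{mT_w(m)}\le C\sum_{m\in\mathcal M}\sum_{m'\ge m}\sqrt{\frac m{m'}}\;m'\sqrt{\tilde w_{m'}}\le C\sum_{m'\ge2m_0}m'\sqrt{\tilde w_{m'}}\le C\,\Sigma.$$

By Hölder's inequality and (9),

$$|\mathcal M|\le\Big(\sum_{m\in\mathcal M}\sqrt{mT_w(m)}\Big)^{2/3}\Big(\sum_{m\in\mathcal M}\frac1{mT_w(m)}\Big)^{1/3}\le C\,\Sigma^{2/3}.$$

Thus $\Sigma\ge c\ln^{3/2}N$, and Proposition 12 proves (a).

By (a), the term $CN^{-1/2}$ in Proposition 12 is at most $\gamma$. Hence $2\gamma\ge g+c\,\Sigma\sqrt{\ln N/N}$. For a staircase, take $m=\lfloor c_0/\sqrt{2\gamma}\rfloor\ge m_0$. We have $\tilde w_k\le1/m$ for $k>m$, so Proposition 11 gives

$$\Sigma\ge\sqrt m\,\big(\eta^2/4-N^{-0.1}\big)\ge c\gamma^{-1/4}.$$

Therefore $\gamma^{5/4}\ge c\sqrt{\ln N/N}$, which is (b). ∎

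## 6. Conclusion

For AND with independent sources, we have determined the order of the smallest gap that the method of [7] can attain, over all auxiliary variables, kernels and numbers of rounds. The staircase loses a power of $N$. Rescheduling it reduces the gap to order $\log^2N/\sqrt N$, and no round-by-round code does better.

The lower bounds of Theorem 2 use the fixed message lengths and the total variation guarantee. They do not cover codes that adapt the test channels or the message lengths to the data. We also do not know whether every finite function has nearly optimal protocols that satisfy the estimate of Lemma 8 with a uniform constant. If so, Proposition 9 would apply to all functions.

## Appendix A. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* We may assume that $n$ is large. Put $\xi=\ln(2P(U|S))$. Then $\xi\le\ln2$, $E\xi=\lambda\ln2$ and $Ee^{-\xi}\le1$. For $|s|\le1/2$ and $\xi\le\ln2$,

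$$e^{s\xi}-1-s\xi\le Cs^2(e^{-\xi}-1+\xi).$$

It follows that $Ee^{s(\xi-E\xi)}\le e^{Cs^2\lambda}$. Let $b=2a+4$ and $H=H(U|S)$. By the Chernoff bound, with probability at least $1-n^{-b}$, the value $-\log P(\bar U|\bar S)$ is within $r=C(\sqrt{n\lambda\log n}+\log n)$ of $nH$.

Choose $G$ uniformly among the invertible matrices. Its first $k$ columns map two distinct vectors to the same value with probability at most $2^{-k}$. Put

$$k_1=\lfloor nH-r-2b\log n\rfloor,\qquad k_2=\lceil nH+r+b\log n\rceil.$$

By the leftover hash lemma [16], $V_{1:k_1}$ is on average within $2n^{-b}$, in total variation, of being uniform and independent of $\bar S$. By the union bound over the at most $2^{nH+r}$ likely vectors, $\bar U$ can be recovered from $(V_{1:k_2},\bar S)$ with average error at most $2n^{-b}$. These statements are void if $k_1\le0$ or $k_2\ge n$, respectively.

Some $G$ satisfies both bounds with $4n^{-b}$. Continuity of entropy and Fano's inequality then give

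$$k_1-H(V_{1:k_1}|\bar S)\le n^{-2a},\qquad H(\bar U|V_{1:k_2},\bar S)\le n^{-2a}.$$

By the chain rule and $Z^2\le H\le Z$, only indices in $(k_1,k_2]$ can have $n^{-a}<Z_i<1-n^{-a}$. ∎

*Proof of Lemma 7.* Consider the recursion tree of the transform. A node $v$ has a remaining blocklength $n_v$ and a Bhattacharyya parameter $z_v$. Put $y_v=\min(z_v,1-z_v)$. At the root, $y\le1-Z\le\lambda$.

Fix a small $\alpha>0$. Call $v$ *middle* if $y_v\ge\alpha$, and *extreme* otherwise. In both constructions, extreme nodes use Arıkan's kernel. By the recursion in Sect. 3.2, one child of such a node has $y\le2y_v$, and the other has $y\le4y_v^2$. Let $M$ be the number of middle nodes in the tree.

An unpolarized leaf is either middle, or is reached by a path of extreme nodes that starts at the root or at a child of a middle node. Suppose that this path takes the second type of child $k$ times. Then $N^{-6}<N(4\alpha)^k$, so $k\le7\log N/\log(1/(4\alpha))$. For small $\alpha$, there are at most $N^{\epsilon/2}$ such paths from each starting node. The number of unpolarized leaves is therefore at most

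$$CN^{\epsilon/2}(1+M).\tag{18}$$

Let $\beta=1-1/\mu_0+\epsilon/2$ for Arıkan's transform, and $\beta=1/2+\epsilon/2$ for the second construction. Give node $v$ the potential $\Psi(v)=n_v^\beta\sqrt{y_v}$. The children of an extreme node have total potential at most $2^{-\beta}(\sqrt2+2\sqrt\alpha)\Psi(v)$. Since $\beta>1/2$, this is at most $\Psi(v)$ for small $\alpha$.

For Arıkan's transform, (1) shows that the subtree of any node $v$ contains at most $Cn_v^\beta$ middle nodes. If $v$ is middle, this is at most $C\Psi(v)/\sqrt\alpha$. Summing over the first middle nodes on the paths from the root gives $M\le CN^\beta\sqrt\lambda$.

For the second construction, fix a large power of two $K$. At a middle node with $n_v\ge K$, use the $K\times K$ kernel from Lemma 6 with $a=2$. Its children have total potential at most

$$n_v^\beta K^{-\beta}\big(C\sqrt{K\log K}+1\big)\le\Psi(v)/2$$

if $K$ is large enough. At all other nodes use Arıkan's kernel.

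Cut the tree at the first middle nodes with $n_v<K$. Each middle node of the cut tree absorbs at least $\sqrt\alpha/2$ of the potential of the root. Each removed subtree has fewer than $2K$ nodes. Thus again $M\le CN^\beta\sqrt\lambda$. Substitution in (18) completes the proof. ∎

## Appendix B. Proof of Lemma 13

We keep the notation of the proof of Proposition 12. Put $f(s)=\min(s^2,1)$ and $\Gamma=\sum_j(\ell_j-\imath_j)$. We bound $\sum_jf(\ell_j-\imath_j)$ from above and from below.

*Upper bound.* By (14), $S_j=\ell_j-\imath_j-\zeta_j+\kappa_j\ge0$. Hence

$$f(\ell_j-\imath_j)\le3\big(S_j+f(\zeta_j)+f(\kappa_j)\big).$$

The inequality $\cosh(s/2)\ge e^{f(s)/9}$ can be written as $e^{s/2+f(s)/9}\le(1+e^s)/2$. It shows that $\exp\sum_j(\zeta_j/2+f(\zeta_j)/9)$ has mean at most $1$. The same holds for the $\kappa_j$ summed over the rounds of either speaker. Thus, w.h.p.,

$$\sum_jf(\zeta_j)\le9\ln N-\tfrac92\sum_j\zeta_j,\qquad\sum_jf(\kappa_j)\le18\ln N-\tfrac92\sum_j\kappa_j.$$

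In particular $\sum_j\kappa_j\le4\ln N$. On $\mathcal E$, the identity $\sum_jS_j=\Gamma-\sum_j\zeta_j+\sum_j\kappa_j$ gives both $\sum_jS_j\le\Gamma+C\ln N$ and $-\sum_j\kappa_j\le\Gamma+C$. Therefore, on $\mathcal E$ and outside an event of probability $o(1)$,

$$\sum_jf(\ell_j-\imath_j)\le\tfrac{33}2\,\Gamma+C\ln N.\tag{19}$$

*Lower bound.* Let $\xi_i$ be independent random variables with independent copies $\xi_i'$, and put $\epsilon_i=Ef(\xi_i-\xi_i')$. We claim that for every constant $\ell$,

$$Ef\Big(\sum_i\xi_i-\ell\Big)\ge c\min\Big(1,\sum_i\epsilon_i\Big).\tag{20}$$

Indeed, $f(s)/7\le\int_0^1(1-\cos us)\,du\le2f(s)$. Put $\chi_i(u)=E\cos u(\xi_i-\xi_i')\in[0,1]$. By symmetrization, the left side of (20) is at least $\frac18\int_0^1(1-\prod_i\chi_i(u))\,du$.

Discard indices until $\sum\epsilon_i\le2$, keeping this sum at least $1$ if it was larger than $1$. Discarding indices only increases the product. For the remaining indices, $\sum(1-\chi_i)\le4$ on $[0,1]$, so $1-\prod\chi_i\ge\frac15\sum(1-\chi_i)$. Integration proves (20).

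Apply (20) to the $N$ terms of $\imath_j$, conditionally on $\mathcal G_{j-1}$. The logarithm expands distances between posteriors, and these distances are at most $1$, so $\epsilon_i\ge\nu_{ij}$. With $v_j'$ as in (17),

$$E[f(\ell_j-\imath_j)|\mathcal G_{j-1}]\ge c\min(1,v_j').\tag{21}$$

From now on, sums range over the light rounds. Put $W=\sum_jw_j>N^{-0.1}$. The quantity $\sum_jv_j'$ is a sum of $N$ independent copies of $\sum_j\nu_{1j}$, and its mean is $NW/2$.

Before stopping, the posterior of the speaker's true symbol is at least $\eta$, so $\nu_{1j}\le s_j^2/\eta$. Also $E(\sum_js_j^2)^2\le2$, because the conditional expected sum of the present and future $s_j^2$ is always at most $1$. By Chebyshev's inequality, w.h.p. $\sum_jv_j'\ge NW/4$.

For a light round, $E(v_j')^2\le Ev_j'\,(1+Ev_j')\le N^{0.1}Ev_j'$. By Markov's inequality, w.h.p. $N^{-0.2}\sum_j(v_j')^2\le NW/8$. Consequently, w.h.p.,

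$$\sum_j\min(1,v_j')\ge N^{-0.2}\sum_j\big(v_j'-N^{-0.2}(v_j')^2\big)\ge N^{0.7}/8.$$

For a $[0,1]$-valued variable $F$ we have $Ee^{-F}\le e^{-EF/2}$. The resulting supermartingale shows that, w.h.p., $\sum_jf(\ell_j-\imath_j)$ is at least half the sum of the conditional means in (21), minus $\ln N$. It is therefore at least $cN^{0.7}$.

This bound, (19) and (16) hold simultaneously with positive probability. They give $N\gamma\ge cN^{0.7}-C\sqrt N$, which proves the lemma. ∎
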